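# A Sharp Threshold for Identifying Subsets of Idlers with Noisy Group Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who can grade only whole teams wants to name $D$ of the $K$ idlers among $N$ participants, together with $L$ workers, and to make no mistake with probability $1-\delta$. We study non-adaptive team assignments under fixed, known grading noise that errs in both directions. The model covers dilution with additive noise as well as randomly flipped grades. We assume that $D\to\infty$, that $K/N$ converges, that $K/N$, $D/K$ and $\delta$ stay bounded away from 1, and that $\log(1/\delta)=o(D)$.

We determine the optimal number of tasks, including its leading constant, when only idlers are sought and when equal fractions of the two classes are sought. If a team with one idler passes no more often than a team of workers fails, we determine it whenever the fraction of workers sought is at most the fraction of idlers sought. The workers then cost nothing to first order. The lower bound holds for every non-adaptive design and every $L$. The matching algorithm runs in polynomial time for each fixed accuracy.

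## Introduction

In collaborative crowdsourcing, a finished product shows how well a team did but not who did the work. Ojha and Talukdar (2016) modelled this as group testing, with idlers as the defective items. They noted that a requester seldom needs a verdict on everyone. It is often enough to name $L$ workers and $D$ idlers, provided that every name is right. Their Theorem 2 bounds the number of idlers that a column-scoring rule, Red-CoBa, can name from noisy grades.

We ask how many tasks the best possible scheme needs. Without noise, and for $K=N^\theta$, a constant fraction of the idlers can be named at the information-theoretic cost of $\log_2(N/K)$ tasks each (McMorrow and Scarlett 2025). To our knowledge, the optimal constant under noise was not known, even for symmetric grade flips.

The answer balances three requirements, measured in nats.

1. Locating an idler takes $\log(N/K)$ of information.
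2. Accusing that idler safely takes $\log(ND/(K\delta))$ of evidence against the alternative that this one participant is a worker.
3. Clearing a worker takes evidence in the opposite direction.

A task supplies these at rates that depend on its team size, and a linear program gives the best mixture of sizes.

Under the assumptions in the abstract, our contributions are:

- **A lower bound** for all non-adaptive schemes and all $L$ (Theorem 1). It holds even if the scheme need only succeed with a small constant probability.
- **An algorithm**, Cell-Post, that comes within a factor $1+\varepsilon$ of this bound for idlers alone and for equal fractions of both classes (Theorems 2 and 3). It runs in polynomial time for fixed $\varepsilon$, and covers both $K=o(N)$ and $K=\Theta(N)$.
- **A condition on the noise** under which any fraction of workers up to $D/K$ comes at no first-order cost (Theorem 3).
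- **The exact sparsity** at which forbidding false accusations starts to cost extra tasks under symmetric noise (Corollary 4).

We review earlier work, set up the model, and recall what is known about classifying everyone. We then state the results and evaluate them in examples. All proofs are in the Appendix.

## Related Work

**Subsets of Workers.** Sharma and Murthy (2013; 2015) studied the search for $L$ non-defective items under dilution and additive noise. Their efficient algorithms are within a factor $O(\log^2K)$ of their lower bounds. Ojha and Talukdar (2016) extended the column-based algorithm so that it also returns idlers.

**Subsets of Idlers.** For noiseless tests and known $K$, Bshouty and Haddad-Zaknoon (2023) showed that $\Theta(D\log(N/K))$ randomized non-adaptive tests are needed. Bshouty (2026) settled the order for unknown $K$. The closest result to ours is the sharp noiseless constant of McMorrow and Scarlett (2025), whose decoder takes exponential time.

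With noise, Scarlett and Cevher (2017) gave sufficient conditions for finding most defectives with no false positives, by decoding each item separately. Coja-Oghlan et al. (2024) found the threshold for flipped grades when $o(K)$ mistakes of both kinds are allowed.

**Techniques.** We use several existing ideas.

- Testing only part of the population appears in Truong, Aldridge, and Scarlett (2020), and random splitting into bins in Cai et al. (2013).
- Abstaining unless the posterior is overwhelming is the rule of Forney (1968).
- Treating each wrong subset through a conditional mutual information goes back to Malyutov (1978) and Atia and Saligrama (2012).
- Coja-Oghlan et al. (2021) and Hintze et al. (2024) prove lower bounds by setting aside large tests and much-tested items, and examining one item with the others revealed.

The main new step is the two-to-one change of measure in Lemma 4, which bounds the evidence that any decoder must have for the names it gives.

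## Problem Formulation

**Motivating Problem:** An editor assigns all articles to teams in advance and grades each finished article. She then dismisses $D$ participants and rewards $L$. She may leave everyone else unjudged, but a single wrong dismissal or reward counts as a failure.

**Notations:** There are $N$ participants, of whom exactly $K$ are idlers. A *scheme* chooses $M$ groups, possibly at random, before seeing any grade. From the grades $Y\in\{0,1\}^M$ it outputs sets $\mathcal S_{\mathcal W}$ and $\mathcal S_{\mathcal I}$ of sizes $L$ and $D$. It succeeds if the first contains only workers and the second only idlers. Let $M^*$ be the least $M$ for which some scheme succeeds with probability at least $1-\delta$ for every set of $K$ idlers.

Logarithms are natural and $\log^+x=\log\max(x,1)$. Put
$$p=\frac KN,\qquad \ell=\log\frac NK,\qquad b=\log\frac D\delta,\qquad A=\ell+b,\qquad \lambda=\frac{LK}{N-K}.$$
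Thus $\lambda\le D$ says that the fraction of workers sought is at most the fraction of idlers sought. All limits are as $N\to\infty$. We use two sets of assumptions:

- **(A1)** $p\to\rho\in[0,1)$, $D\to\infty$ and $\limsup\delta<1$.
- **(A2)** $\limsup D/K<1$ and $\log(1/\delta)=o(D)$.

**Noisy Variants:** Given the groups and the idlers, the grades are independent. A group with $s$ idlers passes ($Y=0$) with probability
$$w_s=\beta+(1-q-\beta)u^s,\qquad 0^0=1 .$$
The parameters are fixed and known, with $0<q<1$, $0\le u<1$, $0\le\beta<1-q$ and $u+\beta>0$. The case $\beta=0$ is the model of Ojha and Talukdar. The case $u=0$ passes the noiseless grade through a binary channel.

Write $W_s$ for the law of the grade, and set
$$d_1(s)=\mathrm{KL}(W_{s+1}\|W_s),\qquad d_0(s)=\mathrm{KL}(W_s\|W_{s+1}).$$

**Loads:** The *load* $\nu$ of a group is its limiting expected number of idlers. Let $Z_\nu$ count its idlers, and let $Z^\circ_\nu$ count the idlers among the teammates of one member.

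- If $\rho=0$, every $\nu>0$ is a load, and both variables are Poisson with mean $\nu$.
- If $\rho>0$, the loads are $\nu=g\rho$ for integers $g\ge1$, with $Z_\nu\sim\mathrm{Bin}(g,\rho)$ and $Z_\nu^\circ\sim\mathrm{Bin}(g-1,\rho)$.

Let $I(\nu)$ be the mutual information between $Z_\nu$ and the grade, and let
$$J_1(\nu)=\nu\,\mathbb E\,d_1(Z^\circ_\nu),\qquad J_0(\nu)=\nu\,\mathbb E\,d_0(Z^\circ_\nu).$$
An empty group has load 0, where all three functions vanish. Define
$$\Phi(a_1,a_2,a_3)=\inf\Big\{\sum_\nu\mu(\nu):\ \sum_\nu\mu(\nu) I(\nu)\ge a_1,\ \sum_\nu\mu(\nu) J_1(\nu)\ge a_2,\ \sum_\nu\mu(\nu) J_0(\nu)\ge a_3\Big\},$$
where $\mu$ ranges over finitely supported non-negative weights on the loads. One may read $\mu(\nu)$ as the number of tasks of load $\nu$.

## Quality Estimation of All Participants

For $K=N^\theta$ and noiseless tests, the optimal constant for classifying everyone is due to Coja-Oghlan et al. (2021). With flipped grades, thresholds for standard random designs were found by Chen and Scarlett (2024) and Coja-Oghlan et al. (2024).

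Now let each participant be an idler independently with constant probability $\rho$, and let grades be flipped with probability $q<1/2$. Hintze et al. (2024) showed that the non-adaptive threshold is
$$\frac{N\log N}{\max_g\big[-g\log\big(1-(1-\rho)^{g-1}(1-e^{-\chi})\big)\big]},\qquad \chi=-\log\big(2\sqrt{q(1-q)}\big).\tag{1}$$
These thresholds must allow for the unluckiest participant. A requester who may abstain needs enough evidence only about a typical one.

## Quality Estimation of Subsets of Participants

### Tasks Required by Any Scheme

Set
$$M_0=\Phi\Big(D\log\frac NK,\ \ D\log\frac{ND}{K\delta},\ \ \lambda\log^+\frac\lambda\delta\Big).$$

**Theorem 1.** *Under (A1), for all $D\le K$ and $0\le L\le N-K$,*
$$M^*\ge(1-o(1))\,M_0 .$$

The proof turns each outcome in which a participant is named correctly into one in which the decoder errs, by changing that participant's status. Since errors are rare, this change must usually make the grades much less likely. We then bound the total evidence that $M$ tasks can provide.

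Theorem 1 also limits how Theorem 2 of Ojha and Talukdar can be read. For $K=N^\theta$ and $L\approx N/2$, their condition on $M$ asks for only $O(K)$ tasks, while their bound on $D$ is $K-O(\log N)$. Naming even $K/2$ idlers takes $\Omega(K\log N)$ tasks. Their statement, made for fixed $N$ and $K$, therefore does not extend to growing populations.

### Attaining the Bound

The **Cell Posterior (Cell-Post)** algorithm splits part of the population into cells with about $m$ idlers each, where $m$ is a large constant. The cells are large enough to lose almost nothing in the number of tasks, and small enough to decode by enumeration.

**Steps involved in Cell-Post:** Fix $\varepsilon>0$ and a finitely supported distribution $\pi$ on positive loads. Let $\bar I,\bar J_1,\bar J_0$ be the averages of $I,J_1,J_0$ under $\pi$. Put
$$\tau=\max\{\ell/\bar I,\ A/\bar J_1,\ b/\bar J_0\},$$
omitting the third term if $L=0$. Set
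$$n=\lceil m/p\rceil,\qquad r=\lceil(1+\varepsilon)D/m\rceil,\qquad T=\lceil(1+\varepsilon)m\tau\rceil,\qquad\gamma=e^{-b-\sqrt A}.$$
Let $k_{\max}=2m$ if $\rho=0$, and $k_{\max}=n$ if $\rho>0$. In both cases $k_{\max}$ is bounded. Finally, define the strictly decreasing function
$$\psi(x)=\beta+(1-q-\beta)\sum_\nu\pi(\nu)e^{-(1-u)\nu x}.$$

**Algorithm 1** Cell-Post

1. Order the participants uniformly at random, and split the first $rn$ into $r$ cells of size $n$. Perform steps 2–5 independently in each cell.
2. Form $T$ independent groups, drawing a load $\nu\sim\pi$ for each. If $\rho=0$, each cell member joins independently with probability $\nu/m$. If $\rho>0$, take a uniform subset of size $\nu/\rho$. Obtain the grades $Y$.
3. If $\rho=0$ and fewer than $T\psi(3/2)$ groups pass, discard the cell.
4. For each subset $S$ of the cell with $|S|\le k_{\max}$, compute $\Omega(S)=p^{|S|}\,\mathbb P(Y\mid S)$. Here $\mathbb P(Y\mid S)$ is the likelihood of the grades if the cell's idlers are $S$. Give member $j$ the score
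$$\mathcal T(j)=\sum_{S\ni j}\Omega(S)\Big/\sum_S\Omega(S).$$
5. Accuse $j$ if $\mathcal T(j)\ge1-\gamma$. Clear $j$ if $\mathcal T(j)\le\gamma p$.
6. Return any $D$ accused and any $L$ cleared participants. Fail if there are too few.

**Theorem 2.** *Assume (A1) and (A2), and fix $\varepsilon>0$. With suitable parameters and for all large $N$, Cell-Post succeeds with probability at least $1-\delta$ using at most*

- *$(1+\varepsilon)\,D\,\Phi(\ell,A,0)$ tasks if $L=0$;*
- *$(1+\varepsilon)\,D\,\Phi(\ell,A,b)$ tasks if $\lambda\le(1+o(1))D$.*

*It uses $N^{O(1)}$ arithmetic operations. The exponent depends on $\varepsilon$, $\rho$, $\limsup D/K$ and the noise.*

The thresholds in step 5 make wrong verdicts rare. Most of the proof shows that nearly every member of a typical cell receives a verdict. Combining the two theorems gives the main result.

**Theorem 3.** *Assume (A1) and (A2). Then $M^*=(1+o(1))M_0$ in each of the following cases.*

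*(a) $\lambda=o(D)$, which includes $L=0$. Here $M^*\sim D\,\Phi(\ell,A,0)$.*

*(b) $\lambda\sim D$. Here $M^*\sim D\,\Phi(\ell,A,b)$.*

*(c) $w_1\le q$ and $\lambda\le(1+o(1))D$. Here $M^*\sim D\,\Phi(\ell,A,0)$, whatever the value of $L$ in this range.*

In the model of Ojha and Talukdar, the condition $w_1\le q$ reads $u\le q/(1-q)$. It also holds for symmetric flips.

For fixed $\delta\in(0,1)$, the first-order value of $M_0$ does not depend on $\delta$. In these cases the best success probability therefore jumps from near 0 to near 1 at $M_0$.

**Corollary 4.** *Let $u=0$ and $\beta=q<1/2$. Fix $\theta,\alpha\in(0,1)$. Let $K=\lfloor N^\theta\rfloor$, $D=\lfloor\alpha K\rfloor$, $L\le\alpha(N-K)$, $\limsup\delta<1$ and $\log(1/\delta)=o(\log N)$. With $h$ the binary entropy, put*
$$C_q=\log2-h(q),\qquad d=(1-2q)\log\frac{1-q}q,\qquad\theta^*=1-\frac{2C_q}{d\log2}.$$
*Then $M^*\big/\big(D\log(N/K)/C_q\big)$ converges. Its limit is 1 if $\theta\le\theta^*$, and exceeds 1 if $\theta>\theta^*$.*

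Without noise, the information-theoretic cost of naming idlers is attained for every $\theta$ (McMorrow and Scarlett 2025). Any positive flip probability ends this for $\theta$ close to 1.

## Numerical Examples

The following figures are evaluations of the asymptotic formulas. They are not simulations.

**Crowdsourcing parameters.** Ojha and Talukdar simulate $u=0.05$ and $q=0.1$ with 20% idlers. Theorem 3(c) applies to these values. The function $J_1$ is largest for teams of five, where it is about $0.843$. Hence about $1.19\,D\log(D/\delta)$ tasks are necessary and sufficient to name $D$ idlers and up to $4D$ workers.

**Few idlers.** Take symmetric flips with $q=0.11$, so that $\theta^*\approx0.387$. At $\theta=1/3$, Corollary 4 gives about $1.92\,D\log N$ tasks. To find all but a small constant fraction of the idlers with no false accusation, the guarantee of Scarlett and Cevher (2017) at load $\log 2$ uses about $4.16\,K\log N$.

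**Many idlers.** Take symmetric flips, $\rho>0$ and $\log(1/\delta)=o(\log N)$. Naming a fixed fraction $\alpha<1$ of each class takes asymptotically
$$\frac{\alpha N\log N}{d\,\max_g g(1-\rho)^{g-1}}$$
tasks. By Jensen's inequality, the denominator of (1) is at most $\chi\max_g g(1-\rho)^{g-1}$. At $q=0.11$ we have $d/\chi>3.4$. Classifying everyone thus costs more than 3.4 times as much as classifying 99% of each class without error.

## Discussion on Relevance and Limitations

**Wider relevance.** The results apply to any pooled screening with this noise in which an inconclusive result is acceptable and a wrong one is not.

**Limitations.** Outside the three cases of Theorem 3, we do not determine the joint constant. Theorem 1 still has the right order if (A2) holds, $\limsup L/(N-K)<1$, and either $\lambda=O(D)$ or $\ell=O(\log\lambda)$. To see this, apply Theorem 2 with $\max(D,\lceil\lambda\rceil)$ in place of $D$.

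The thresholds do not cover bounded $D$ or $D/K\to1$, and they assume that $K$ and the noise are known. When $\rho=0$, Cell-Post enumerates about $n^{2m}$ sets per cell. It is therefore much slower than Red-CoBa.

## Conclusion

Under (A1) and (A2), the number of noisy non-adaptive tasks needed to name $D$ idlers is, to first order, the value of a linear program over team sizes. The same program with one more constraint covers equal fractions of workers and idlers. Finding the constant for all proportions, and attaining it with a near-linear-time decoder, are natural next steps.

## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $N$, or on the parameters $R$, $\eta$ and $m$ below. The symbols $O_P$ and $o_P$ denote bounds in probability as $N\to\infty$, with those parameters fixed. We use two published facts.

**(H)** (Hoeffding 1963, Theorem 4.) The mean of a convex function of a hypergeometric variable is at most its mean for the binomial variable with the same sample size and expectation. In particular, Chernoff bounds apply to hypergeometric variables.

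**(BL)** (Diaconis and Shahshahani 1987.) The chain on $k$-subsets of $[N]$ that swaps a uniform member with a uniform non-member has spectral gap $N/(k(N-k))$. So for a uniform $k$-set $\sigma$ and any function $G$,
$$\operatorname{Var}G(\sigma)\le\frac1{2N}\,\mathbb E\sum_{i\in\sigma,\,j\notin\sigma}\big(G(\sigma-i+j)-G(\sigma)\big)^2 .$$

### Properties of the Noise

Put $v=(1+u)/2$. Let $W_\infty$ be the law that passes with probability $\beta$. Let $\Gamma_k$ be the channel that keeps a grade with probability $u^k$ and otherwise redraws it from $W_\infty$.

**Lemma 1.**

*(a) Let $X=\log\big(W_{s+1}(Y)/W_s(Y)\big)$. Then $|X|\le C$, and $\mathbb E(|X|+X^2)\le Cv^s$ under either $W_s$ or $W_{s+1}$.*

*(b) $W_{s+k}=\Gamma_kW_s$. Hence $d_0$ and $d_1$ are non-increasing.*

*(c) Let the idler set be uniform of size $K-1$, $K$ or $K+1$, and let $S$ count the idlers in a fixed group of size $g$. Then*
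$$\mathbb E\big[(1+S+pg)^2v^S\big]\le Ce^{-cpg}.$$

*(d) If $w_1\le q$, then $J_0\ge J_1$.*

*Proof.* (a) The ratio $e^X$ lies in $[\max(u,\beta),1/q]$, so $|X|+X^2\le C|e^X-1|$. Under $W_s$, the mean of $|e^X-1|$ is $2(w_s-w_{s+1})\le2v^s$. The bound under $W_{s+1}$ follows from $W_{s+1}\le W_s/q$.

(b) We have $w_{s+k}=u^kw_s+(1-u^k)\beta$. Monotonicity is the data-processing inequality.

(c) Fix $v'\in(v,1)$. Then $(1+S)^2v^S\le Cv'^S$, and (H) gives $\mathbb Ev'^S\le e^{-(1-v')pg/2}$. Reducing the exponent absorbs the factor $(1+pg)^2$.

(d) Put $a=w_s$ and $a'=w_{s+1}$, so that $a+a'\le w_0+w_1\le1$. Then
$$d_0(s)-d_1(s)=\int_{a'}^a\frac{(a-x)-(x-a')}{x(1-x)}\,dx .$$
Pair each $x<(a+a')/2$ with $x'=a+a'-x$. The two numerators are opposite, the one at $x$ is positive, and $x(1-x)\le x'(1-x')$ because $x+x'\le1$. So the integral is non-negative. ∎

The functions $I,J_1,J_0$ are positive at positive loads. They are also bounded, since $I\le\log2$ and part (a) gives $J_0(\nu),J_1(\nu)\le C\nu e^{-c\nu}$. Hence
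$$c\max_i a_i\le\Phi(a_1,a_2,a_3)\le C\max_i a_i.\tag{2}$$
By its definition, $\Phi$ is monotone, homogeneous and subadditive. Together with (2), this makes it Lipschitz.

### The Lower Bound

By averaging, we may fix deterministic groups and a deterministic decoder whose error is at most $\delta$ for a uniform set of $K$ idlers. Write $\varphi_1(Y)$ for the $D$ accused participants and $\varphi_0(Y)$ for the $L$ cleared ones. Fix $\kappa>0$ with $1-\delta\ge\kappa$ for large $N$. Put
$$B=DA+\lambda\log^+(\lambda/\delta).$$
By (2), $B=\Theta(M_0)$.

Fix $R\ge2$ and let $\omega=D^{1/4}$. Let task $t$ have $g_t$ members, of whom $S_t$ are idlers. Call it *small* if $pg_t\le R$, and *large* otherwise. Call a participant *heavy* if they belong to more than $M/\omega$ small tasks, and *light* otherwise.

Counting memberships shows that the heavy set $H$ satisfies
$$|H|\le R\omega/p=o(N).\tag{3}$$
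For a uniform idler set of size $K-1$, $K$ or $K+1$, the number of heavy idlers is therefore $O_P(\omega)=o_P(D)$.

For a small task, let $g'_t$ count its light members and $S'_t$ its light idlers. Set $\nu_t=pg_t'$ if $\rho=0$, and $\nu_t=\rho g'_t$ if $\rho>0$. The symbol $\sum'$ denotes a sum over small tasks. We write $\epsilon_R$ for quantities that do not depend on $N$ and tend to 0 as $R\to\infty$.

**Lemma 2.** *Let the idler set be uniform of size $K-1$, $K$ or $K+1$. For uniformly bounded functions $f_t$,*
$$\sum\nolimits'f_t(S'_t)=\sum\nolimits'\mathbb Ef_t(Z_{\nu_t})+o_P(M).$$

*Proof.* If $\rho=0$, then $g'_t=o(N)$ and $pg'_t\le R$, so the Poisson limit of the hypergeometric law applies. If $\rho>0$, then $g_t'$ is bounded, so the binomial limit applies. In both cases $S'_t$ and $Z_{\nu_t}$ are at total variation distance $o(1)$, uniformly in $t$. The means of the two sides thus differ by $o(M)$.

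Let $e_j$ be the number of small tasks containing $j$ if $j$ is light, and 0 otherwise. Swapping $i$ and $j$ changes the left side by $O(e_i+e_j)$. By (BL), its variance is
$$O\Big(p\sum_je_j^2\Big)=O\Big(\frac M\omega\sum\nolimits'pg_t\Big)=O(RM^2/\omega)=o(M^2).\qquad∎$$

**Lemma 3.** $D\ell\le\sum'I(\nu_t)+\epsilon_RM+o(B+M)$.

*Proof.* Let the idler set $\sigma$ be a uniform $K$-set, and put $\bar W_\nu=\mathbb EW_{Z_\nu}$. Define reference laws as follows.

- For a small task with $k_t$ heavy idlers, $Q_t=\Gamma_{k_t}\bar W_{\nu_t}$.
- For a large task, $Q_t(y)=(1-1/R)W_\infty(y)+1/(2R)$.

Let $\iota_t=\log\big(W_{S_t}(Y_t)/Q_t(Y_t)\big)$ and $\iota=\sum_t\iota_t$.

The product law $Q=\prod_t Q_t$ depends on $\sigma$ only through $\sigma\cap H$. Therefore
$$\mathbb E\big[e^{-\iota}\mathbf 1\{\varphi_1(Y)\subseteq\sigma\}\mid\sigma\cap H\big]=\sum_yQ(y)\,\mathbb P\big(\varphi_1(y)\subseteq\sigma\mid\sigma\cap H\big)\le\Big(\frac K{N-|H|}\Big)^{D-|\sigma\cap H|}.$$
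The decoder succeeds with probability at least $\kappa$. By Markov's inequality and (3), with probability at least $\kappa/2-o(1)$,
$$\iota\ge(D-|\sigma\cap H|)\log\frac{N-|H|}K-\log\frac2\kappa\ \ge\ D\ell-o(B).\tag{4}$$

For a small task, both values of $\bar W_{\nu_t}$ are at least $1/C_R$, for some constant $C_R$ depending on $R$. Thus $W_{S'_t}\le C_R\bar W_{\nu_t}$. Applying $\Gamma_{k_t}$ gives $W_{S_t}\le C_RQ_t$.

Since $x\log^2x\le1$ on $(0,1]$, it follows that $\mathbb E[\iota_t^2\mid\sigma]\le\log^2C_R+1$. Data processing also gives
$$\mathbb E[\iota_t\mid\sigma]\le\mathrm{KL}(W_{S'_t}\|\bar W_{\nu_t})\le\log C_R .$$
The $\iota_t$ are independent given $\sigma$. Chebyshev's inequality and Lemma 2 now yield
$$\sum\nolimits'\iota_t\le\sum\nolimits'I(\nu_t)+o_P(B+M).$$

For a large task, $\iota_t\le\log(2R)$ always. If $v^{S_t}\le1/(2R)$, then
$$W_{S_t}\le W_\infty+\frac1{2R}\le \frac{Q_t}{1-1/R},$$
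so $\iota_t\le2/R$. By Markov's inequality and Lemma 1(c),
$$\mathbb E\max(\iota_t,0)\le 2/R+2CR\log(2R)e^{-cR}.$$
Hence the large tasks contribute at most $\epsilon_RM$, except with probability $\kappa/4$.

These upper bounds and (4) hold together with positive probability, which proves the lemma. ∎

**Lemma 4.** *We have*
$$DA\le\sum\nolimits'J_1(\nu_t)+\epsilon_RM+o(B+M),$$
$$\lambda\log^+(\lambda/\delta)\le\sum\nolimits'J_0(\nu_t)+\epsilon_RM+o(B+M).$$

*Proof.* Call the idlers class $z=1$ and the workers class $z=0$. Put $n_1=K$, $n_0=N-K$ and $\alpha_z=K/n_z$. We treat both classes together. If $\lambda\le\sqrt D$, the left side of the second inequality is $o(B)$. So for $z=0$ we may assume $\lambda>\sqrt D$.

*Step 1: an experiment with one extra member.* Define a law $\mathbb P$ on tuples $(V,i,Y,Y')$ as follows.

1. Choose a uniform set $V$ of size $n_z+1$ to be class $z$. Everyone else is in the other class.
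2. Choose $i\in V$ uniformly, and draw the grades $Y$.
3. Obtain $Y'$ from $Y$ by regrading the tasks containing $i$, with fresh noise, as if class $z$ were $V\setminus\{i\}$.

The pair $(V\setminus\{i\},Y')$ is a uniform instance with $K$ idlers. So the event
$$E=\{\varphi_z(Y')\subseteq V\setminus\{i\}\}$$
has probability at least $\kappa$. On $E$, define
$$U=\begin{cases}\varphi_z(Y)&\text{if }\varphi_z(Y)\subseteq V,\\ \varphi_z(Y')&\text{otherwise.}\end{cases}$$
In both cases $U\subseteq V$.

Let $\mathbb P^\circ$ be the same experiment with $|V|=n_z$. Under $\mathbb P^\circ$, the pair $(V,Y)$ is a uniform instance with $K$ idlers. So the event $F=\{\varphi_z(Y)\not\subseteq V\}$ has $\mathbb P^\circ(F)\le\delta$.

*Step 2: change of measure.* For an outcome $(V,i,y,y')\in E$ and $j\in U\setminus\{i\}$, consider the outcome $(V\setminus\{j\},i,y,y')$ of $\mathbb P^\circ$.

This outcome lies in $F$. In the first case of the definition of $U$, the set $\varphi_z(y)$ contains $j$. In the second case, it is not even contained in $V$.

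Each outcome of $F$ arises in this way at most twice. Indeed, $j$ is the only element of $\varphi_z(y)$ outside $V\setminus\{j\}$ in the first case, and the only such element of $\varphi_z(y')$ in the second.

Since $\binom N{n_z+1}(n_z+1)=\binom N{n_z}(N-n_z)$,
$$\frac{\mathbb P^\circ(V\setminus\{j\},i,y,y')}{\mathbb P(V,i,y,y')}=\frac{N-n_z}{n_z}\,e^{-\Lambda_j-\Lambda'_j},\qquad\Lambda_j=\sum_{t\ni j}\log\frac{W_{S_t}(y_t)}{W_{S_t+1-2z}(y_t)} .$$
Here $S_t$ is the idler count when class $z$ is $V$. The term $\Lambda_j'$ is the same sum over the tasks containing both $i$ and $j$, with $y'_t$ in place of $y_t$ and $S_t+1-2z$ in place of $S_t$.

Summing over outcomes and over $j$ gives
$$\mathbb E\Big[\mathbf 1_E\sum_{j\in U\setminus\{i\}}e^{-\Lambda_j-\Lambda'_j}\Big]\le\frac{2\delta n_z}{N-n_z}.\tag{5}$$

*Step 3: the evidence required.* Let $U'=U\setminus(H\cup\{i\})$. For $z=1$ we have $|U'|=(1-o_P(1))D$. For $z=0$ we have $|U'|=(1-o(1))L$, by (3) and $L>\sqrt D(1-p)/p$.

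By Markov's inequality, with probability at least $\kappa/2$, the event $E$ occurs and the sum in (5) is at most $4\delta n_z/(\kappa(N-n_z))$. Jensen's inequality then gives
$$\alpha_z\sum_{j\in U'}(\Lambda_j+\Lambda_j')\ge\alpha_z|U'|\log\frac{\kappa|U'|(N-n_z)}{4\delta n_z}.\tag{6}$$
The right side is $(1-o_P(1))DA$ for $z=1$. It is $(1-o(1))\lambda\log(\lambda/\delta)$ for $z=0$.

*Step 4: the evidence available.* Let $V_t$ count the members of $V$ in task $t$. Then $\alpha_zV_t\le C(S_t+pg_t)$. Given $V$, task $t$ contains $i$ with probability at most $\alpha_zV_t/K$. By Lemma 1(a) and (c),
$$\mathbb E\,\alpha_z\sum_{j\in V\setminus\{i\}}|\Lambda'_j|\le\frac CK\sum_t\mathbb E\big[(\alpha_zV_t)^2v^{S_t}\big]\le\frac{CM}K=o(M).$$

For $j\in V$, put
$$\bar\Lambda_j=\mathbb E[\Lambda_j\mid V]=\sum_{t\ni j}d_z(S_t-z)\ge0 .$$
The grades are independent given $V$, so the same two parts of Lemma 1 give
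$$\mathbb E\,\alpha_z\sum_{j\in V}(\Lambda_j-\bar\Lambda_j)^2\le C\sum_t\mathbb E\big[\alpha_zV_tv^{S_t}\big]\le CM .$$
The quantity $\alpha_z|U|$ equals $D$ or $\lambda$, and so is $o(B)$. By Cauchy–Schwarz,
$$\alpha_z\sum_{j\in U'}|\Lambda_j-\bar\Lambda_j|=O_P\big(\sqrt{\alpha_z|U|M}\big)=o_P(B+M).$$

It remains to bound $\alpha_z\sum_{j\in V\setminus H}\bar\Lambda_j$. The large tasks contribute at most $Ce^{-cR}M$ in expectation. They therefore contribute at most $\epsilon_RM$, except with probability $\kappa/4$.

By Lemma 1(b), a small task contributes at most $f_t(S_t')$, where
$$f_t(s)=\begin{cases}s\,d_1(s-1)&\text{if }z=1\text{, with }f_t(0)=0,\\ \alpha_0\max(g_t'-s,0)\,d_0(s)&\text{if }z=0.\end{cases}$$
These functions are uniformly bounded. Also $\mathbb Ef_t(Z_{\nu_t})=J_z(\nu_t)+o(1)$ uniformly in $t$, for the following reasons.

- For $z=1$, use $\mathbb E[Z_\nu d_1(Z_\nu-1)]=\nu\,\mathbb Ed_1(Z^\circ_\nu)$.
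- For $z=0$ and $\rho=0$, use $\alpha_0\max(g'_t-s,0)=\nu_t+O(p(R+s))$.
- For $z=0$ and $\rho>0$, use $\mathbb E[(g-Z_\nu)d_0(Z_\nu)]=g(1-\rho)\,\mathbb Ed_0(Z_\nu^\circ)$ and $\alpha_0\to\rho/(1-\rho)$.

By Lemma 2, with probability at least $1-\kappa/4-o(1)$, the left side of (6) is at most
$$\sum\nolimits'J_z(\nu_t)+\epsilon_RM+o(B+M)$$
whenever $E$ occurs. This event meets the event of Step 3, which proves the lemma. ∎

**Proof of Theorem 1.** Let $\mu$ give weight 1 to $\nu_t$ for each small task $t$. This shows that
$$\Phi\Big(\sum\nolimits'I(\nu_t),\ \sum\nolimits'J_1(\nu_t),\ \sum\nolimits'J_0(\nu_t)\Big)\le M .$$
By Lemmas 3 and 4, the monotonicity and subadditivity of $\Phi$, and (2),
$$M_0\le M+C\epsilon_RM+o(B+M).$$
Since $B=\Theta(M_0)$, we obtain $\liminf M/M_0\ge1/(1+C\epsilon_R)$. Now let $R\to\infty$. ∎

### The Algorithm

Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)\limsup D/K<1$, and fix $\pi$. We then choose $\eta\le\varepsilon/8$ small enough, then $m$ large enough, and finally let $N\to\infty$. Constants may now depend on $\pi$.

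For large $m$ and $N$, we have $rn\le N$, $r\le D$, and the groups in step 2 are well defined. Also $T=\Theta(A)\to\infty$. Since $r=\Theta(D)$, (A2) gives $e^{-r}=o(\delta)$.

**Lemma 5.** *The probability that Cell-Post accuses a worker or clears an idler is $o(\delta)$.*

*Proof.* A cell can have more than $k_{\max}$ idlers only if $\rho=0$. Each group of such a cell passes independently with probability at most $\psi(2)$. By Hoeffding's inequality, the cell survives step 3 with probability at most
$$\exp\big(-2T(\psi(3/2)-\psi(2))^2\big).$$
Since $T\ge mA/\bar J_1$, this is at most $e^{-2A}\le(\delta/D)^2$ for large $m$. The sum over all cells is $o(\delta)$.

Now fix a cell, identify its members with their positions, and condition on its groups. By the random ordering, its idlers occupy exactly the positions $S$ with probability at most $p^{|S|}$. So for $|S|\le k_{\max}$, the joint probability of $S$ and grades $y$ is at most the weight $\Omega_y(S)$ computed from $y$. Also
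$$\sum_y\sum_S\Omega_y(S)\le(1+p)^n\le e^{m+1}.$$

The scores in a cell sum to at most $k_{\max}$, so at most $2k_{\max}$ members are accused. For each accused $j$, the sets omitting $j$ carry at most a fraction $\gamma$ of the weight. For each cleared $j$, the sets containing $j$ carry at most a fraction $\gamma p$.

Hence the probability that the cell has at most $k_{\max}$ idlers and gives a wrong verdict is at most
$$(2k_{\max}+np)\,\gamma\,e^{m+1}=O(\gamma).$$
The sum over all cells is $O(D\gamma)=O(\delta e^{-\sqrt A})=o(\delta)$. ∎

Call a cell *typical* if its number $k$ of idlers satisfies $|k-m|\le\eta m$.

**Lemma 6.** *Fix the idler set $\sigma$ of a typical cell. With probability $1-o(1)$, uniformly in $\sigma$, all its idlers are accused. If $L>0$, then with probability $1-o(1)$ at least a fraction $1-\eta$ of its workers are also cleared.*

*Proof for $\rho=0$.* Consider one task, with load $\nu\sim\pi$ and grade $Y$. Let $\xi_1,\dots,\xi_k$ be the membership indicators of the idlers, and let $Z=\sum_i\xi_i$. Given $\nu$, the indicators are independent Bernoulli variables with mean $x=\nu/m$. Both $Z$ and $Z^\circ=Z-\xi_1$ are within total variation distance $C(\eta+1/m)$ of a Poisson variable with mean $\nu$.

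In particular, the probability of passing is close to $\psi(1)>\psi(3/2)$. So the cell survives step 3 with probability $1-o(1)$.

*Step 1: information about subsets.* For $0\le a\le k$, let
$$I_a=I(\xi_1,\dots,\xi_a;Y\mid\xi_{a+1},\dots,\xi_k,\nu).$$
By the chain rule,
$$I_a-I_{a-1}=I(\xi_a;Y\mid\xi_{a+1},\dots,\xi_k,\nu).$$
Conditioning on further variables independent of $\xi_a$ cannot decrease this information. By symmetry, the increments are therefore non-increasing, and $I_a$ is concave in $a$.

Lemma 1(a) gives $(1-x)W_s+xW_{s+1}\le(1+Cx)W_s$. Keeping only the term with $\xi_1=1$ in $I_1$, we get
$$I_1\ge\mathbb E\big[x\,(d_1(Z^\circ)-Cx)\big].$$
So for small $\eta$ and large $m$,
$$mI_1\ge(1-\tfrac\varepsilon8)\bar J_1,\qquad I_k\ge(1-\tfrac\varepsilon8)\bar I,\qquad m\,\mathbb E[x\,d_0(Z)]\ge(1-\tfrac\varepsilon8)\bar J_0 .\tag{7}$$

Note that $(1+\varepsilon)(1-\varepsilon/8)/(1+\eta)\ge1+\varepsilon/2$. The definitions of $T$ and $\tau$ then give
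$$TI_1-\ell\ge b+\frac{\varepsilon A}2,\qquad TI_k-k\ell\ge\frac\varepsilon2k\tau\bar I\ge\frac{\varepsilon k\bar I}{2\bar J_1}A\ge2A,$$
where the last inequality holds for large $m$. By concavity,
$$TI_a-a\ell\ge b+\varepsilon A/2\qquad(1\le a\le k).\tag{8}$$

*Step 2: sets that omit an idler.* Let $\mathcal F$ be generated by the loads, the idlers' memberships and the grades. Fix a non-empty $O\subseteq\sigma$ of size $a$, and an integer $0\le f\le2m$. Consider the sets $S$ formed by adding $f$ workers to $\sigma\setminus O$.

Given the loads, the workers' memberships are independent of $\mathcal F$. So for each such $S$,
$$\mathbb E\big[\mathbb P(Y\mid S)\mid\mathcal F\big]=\prod_tQ_t(Y_t).$$
Here $Q_t$ is the average of $W_{s_t+\mathrm{Bin}(f,\nu_t/m)}$, where $\nu_t$ is the load of task $t$ and $s_t$ counts its members from $\sigma\setminus O$.

Let $Z_t$ count the idlers in task $t$. Since $\binom nfp^f\le e^{m+1}$,
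$$\mathbb E\Big[\sum_S\frac{\Omega(S)}{\Omega(\sigma)}\ \Big|\ \mathcal F\Big]\le e^{m+1+a\ell}\exp\Big(-\sum_t\log\frac{W_{Z_t}(Y_t)}{Q_t(Y_t)}\Big).\tag{9}$$

The summands in the exponent are i.i.d. and bounded, with a law that does not depend on $N$. Their mean is at least $I_a$. Indeed, $Q_t$ depends only on the load and the memberships of $\sigma\setminus O$, and the true conditional law of the grade minimizes the mean among all such laws.

By the law of large numbers, the sum is at least $TI_a-o_P(A)$. There are boundedly many pairs $(O,f)$. So (8), (9) and Markov's inequality given $\mathcal F$ show that, with probability $1-o(1)$,
$$\sum_{S\not\supseteq\sigma}\Omega(S)\le e^{-b-\varepsilon A/4}\,\Omega(\sigma).\tag{10}$$
The right side is at most $\gamma\,\Omega(\sigma)$ for large $N$, so every idler is accused.

*Step 3: workers.* Let $L>0$, so that $\tau\bar J_0\ge b$. For a worker $j$, split $\sum_{S\ni j}\Omega(S)$ according to whether $S$ contains $\sigma$. If both parts are at most $\gamma p\,\Omega(\sigma)/2$, then $j$ is cleared.

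Each set has at most $2m$ members. By (10), the part with $S\not\supseteq\sigma$ exceeds the bound for at most
$$4m\,e^{\sqrt A-\varepsilon A/4}/p=o(n)$$
workers.

The other part consists of the sets formed by adding $f$ further workers to $\sigma\cup\{j\}$. Repeat Step 2, conditioning also on the memberships of $j$. The prefactor in (9) becomes $pe^{m+1}$.

If task $t$ contains $j$, then $Q_t(0)\le w_{Z_t+1}\le w_{Z_t}$, so $\mathrm{KL}(W_{Z_t}\|Q_t)\ge d_0(Z_t)$. For other tasks the divergence is non-negative. The summands thus have mean at least $\mathbb E[x\,d_0(Z)]$. By (7),
$$T\,\mathbb E[x\,d_0(Z)]\ge(1+\varepsilon/2)\tau\bar J_0\ge b+c\varepsilon A .$$

This part therefore exceeds the bound with probability $o(1)$, uniformly in $j$. By Markov's inequality, it does so for $o_P(n)$ workers. Since $n-k\sim n$, the claim follows.

*Proof for $\rho>0$.* Now $n$ is bounded. There are boundedly many sets $S$, and their prior weights differ by bounded factors. Let $G$ be a random group, and put
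$$\Delta(S)=\mathbb E\,\mathrm{KL}\big(W_{|G\cap\sigma|}\,\|\,W_{|G\cap S|}\big).$$
By the law of large numbers,
$$\Omega(S)/\Omega(\sigma)=\exp\big(-T\Delta(S)+o_P(A)\big).$$

For $S\ne\sigma$, set $z=1$ if $S\not\supseteq\sigma$, and $z=0$ otherwise. We claim that
$$m\Delta(S)\ge(1-\varepsilon/8)\bar J_z.\tag{11}$$

Suppose first that $|S\triangle\sigma|\le\sqrt n$. Pick $j\in\sigma\setminus S$ if $z=1$, and $j\in S\setminus\sigma$ if $z=0$. A group of size $g$ contains $j$ with probability $g/n\ge gp/(m+1)$. Given that it does:

- it contains another element of $S\triangle\sigma$ with probability at most $C/\sqrt n$;
- the number $s$ of idlers among its other members is within total variation distance $C(\eta+1/m)+o(1)$ of $\mathrm{Bin}(g-1,\rho)$.

If $j$ is the only element of $S\triangle\sigma$ in the group, the divergence is $d_z(s)$. This gives (11) for small $\eta$ and large $m$.

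Suppose next that $|S\triangle\sigma|>\sqrt n$. For small $\eta$ the cell has at least $cn$ workers. There are two cases.

- If $|S\setminus\sigma|\ge\sqrt n/2$, consider the groups that consist of workers and meet $S$.
- Otherwise $|\sigma\setminus S|>\sqrt n/2$. Consider the groups with one member in $\sigma\setminus S$ and the rest outside $\sigma\cup S$.

In either case such groups have probability at least $c/\sqrt n$, and their divergence is at least $\min(d_0(0),d_1(0))>0$. Hence $m\Delta(S)\ge c\sqrt m$, which gives (11) for large $m$.

By (11), $T\Delta(S)\ge b+\varepsilon A/2$ whenever $S\not\supseteq\sigma$. So all idlers are accused with probability $1-o(1)$. If $L>0$, then also $T\Delta(S)\ge b+c\varepsilon A$ whenever $S\supsetneq\sigma$. So all workers are cleared with probability $1-o(1)$. ∎

**Proof of Theorem 2.** Let $s=\lceil\eta r\rceil$. The number of idlers in any fixed $s$ cells is hypergeometric, with mean between $ms$ and $(m+1)s$. For $m\ge2/\eta$, fact (H) shows that it lies outside $[(1-\eta)ms,(1+\eta)ms]$ with probability at most $2e^{-c\eta^2ms}$.

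Take a union bound over the at most $2^r$ choices of cells, with $m$ large. Except with probability $e^{-r}$, at most $\eta r$ cells have too many idlers to be typical, and at most $\eta r$ have too few.

Given the ordering, the cells are independent. By Lemma 6, the probability that more than $\eta r$ typical cells violate its conclusion is at most $2^r(o(1))^{\eta r}\le e^{-r}$.

Outside these events, at least $(1-3\eta)r$ cells are typical and satisfy that conclusion. For small $\eta$, the number of accused participants is then at least
$$(1-3\eta)(1-\eta)rm\ge D .$$
If $L>0$, the number of cleared participants is at least
$$(1-3\eta)(1-\eta)\,r\,\big(n-(1+\eta)m\big)\ge\Big(1+\frac\varepsilon2\Big)D\,\frac{1-p}p\ge L .$$
The last inequality uses $L=\lambda(1-p)/p$ and $\lambda\le(1+o(1))D$.

Together with Lemma 5, this bounds the failure probability by $2e^{-r}+o(\delta)=o(\delta)$. The number of tasks is
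$$rT=(1+\varepsilon)^2(1+o(1))D\tau .$$

It remains to choose $\pi$. Normalizing $\mu$ in the definition of $\Phi$ shows that
$$\Phi(a_1,a_2,a_3)=\inf_\pi\max\{a_1/\bar I,\ a_2/\bar J_1,\ a_3/\bar J_0\}.$$
On the compact simplex $a_1+a_2+a_3=1$, the function $\Phi$ is continuous and positive, and each maximum is continuous. So one finite family of distributions attains the infimum within a factor $1+\varepsilon$ for every argument.

Choose $\eta$ and $m$ to suit the whole family, and use its best member. Rescaling $\varepsilon$ gives the stated bounds. Finally, each cell has at most $(n+1)^{k_{\max}}$ candidate sets, and $T=O(N)$ by (A2). The running time is therefore polynomial. ∎

**Proof of Theorem 3.** Theorem 1 gives the lower bound in every case. We use below that $\Phi$ is homogeneous and Lipschitz, together with (2).

(a) The third argument of $M_0$ is $o(DA)$, so $M_0\sim D\Phi(\ell,A,0)$. Choose an integer $D'=o(D)$ with $\max\{1,\lambda,\log(1/\delta)\}=o(D')$. Run Cell-Post with targets $(0,D)$ to find the idlers. Run it separately with targets $(L,D')$ to find the workers. Allow each run error $\delta/2$, which changes $b$ by only $o(A)$. The second run costs $O(D'A)=o(M_0)$ tasks.

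(b) Here $M_0\sim D\Phi(\ell,A,b)$, and Theorem 2 applies directly.

(c) By Lemma 1(d) and $b\le A$, the constraint on $J_1$ implies the constraint on $J_0$. Hence
$$D\Phi(\ell,A,b)=D\Phi(\ell,A,0)\le M_0,$$
and Theorem 2 applies.

In each case $\varepsilon$ is arbitrary. ∎

**Proof of Corollary 4.** Theorem 3(c) gives
$$M^*\sim D\log N\cdot\Phi(1-\theta,1,0).$$
For symmetric flips,
$$I(\nu)=h\big(q+(1-2q)e^{-\nu}\big)-h(q),\qquad J_1(\nu)=d\,\nu e^{-\nu}.$$
The function $I$ has maximum $C_q$ at $\nu=\log2$, and is bounded away from $C_q$ outside any neighbourhood of that point. In particular, $\Phi(1-\theta,1,0)\ge(1-\theta)/C_q$.

If $\theta\le\theta^*$, then weight $(1-\theta)/C_q$ at $\nu=\log2$ meets both constraints. So equality holds.

Conversely, suppose that equality holds. Then nearly optimal weights, once normalized, concentrate at $\log2$. Since $J_1$ is bounded and continuous, the second constraint gives
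$$\frac{1-\theta}{C_q}\cdot\frac{d\log2}2\ge1,$$
which says that $\theta\le\theta^*$. ∎
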